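# Sharp limits to model-robust standardization in stepped wedge cluster randomized trials with informative implementation periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters in a stepped-wedge cluster-randomized trial differ in how long they take to implement an intervention, and this lag may be related to their outcomes. Fang et al. (2025) extend model-robust standardization to such trials by discarding each cluster's implementation periods, and state that consistency is preserved for any working model. We show that, without further assumptions, no estimator is consistent for their four estimands, and we determine what can be achieved instead. We assume outcomes in $[0,1]$, sizes unaffected by treatment and, at first, lags that do not depend on the assigned adoption time. We characterize the identified weighted average treatment effects and give sharp bounds for all others. For balanced designs with $K\ge4$ sequences and lags of at most $L\le(K+1)/2$ periods, we find the exact large-sample minimax absolute error for two estimands. As $L/K\to0$, it is asymptotic to $L/(2K)$ for the vertical cluster-average effect, whereas standardization can have bias at least $\{L/(4K)\}\log(K/L)$ under every working model. For the effect in fully implemented cluster-periods it is only $\{1+o(1)\}\lfloor L^2/4\rfloor/(2K^2)$. In the same designs with $L\ge2$, we also obtain the finite-sample minimax rate for the latter effect when lags drift with adoption time.

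## 1 Introduction

A stepped-wedge cluster-randomized trial (SW-CRT) randomizes the period in which each cluster starts an intervention (Hussey and Hughes, 2007). Starting an intervention is often different from delivering it. Staff must be trained and workflows changed, and the periods spent on this are commonly left out of the analysis. A well-run hospital may finish sooner than others and may also have better outcomes under either condition. We then call the implementation period *informative*.

Recent work on SW-CRTs defines the estimand first and uses regression only as a working model (Wang et al., 2024; Chen and Li, 2025; Lyu and Wang, 2026). Fang et al. (2025) define four estimands by averaging horizontally or vertically over individuals or clusters. Their model-robust standardization (MRS) estimator is consistent for each under any working model, and Liu et al. (2026) give a Bayesian version. In an appendix, Fang et al. allow implementation periods of cluster-specific length, give those periods weight zero, and state that the same guarantee holds. They impose no condition relating the lag to the outcomes. This setting differs from incomplete designs with prespecified omissions (Hooper and Girling, 2026), from effects indexed by time since adoption (Kenny et al., 2022), and from selective recruitment of individuals (arXiv:2612.49564).

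The lag defines principal strata (Frangakis and Rubin, 2002). It is known that a control unit's stratum can be learned by treating the unit later. Follmann (2006) used this idea in vaccine trials, and Gruber et al. (2014), the closest work to ours, used it for binary compliance in an SW-CRT. When strata are not revealed, the trimming bounds of Horowitz and Manski (1995), Cross and Manski (2002) and Lee (2009) apply to a single outcome. Implementation lags fall between these cases. The later a cluster adopts, the more we see of its control outcomes and the less we see of its lag. To our knowledge, neither the sharp bounds nor the minimax error for this observation scheme have been derived.

In this article, we determine how far the MRS guarantee extends to informative implementation periods. Section 3 gives a counterexample, characterizes the identified estimands and constructs a corrected estimator. Section 4 gives sharp bounds, which for balanced designs and moderate lags reduce to a backward trimming rule. Section 5 gives exact minimax errors in those designs and a matching-order result for lags that depend on adoption time. The results of Fang et al. for trials without implementation periods are unaffected. Proofs are in the appendices.

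## 2 Formalizing the estimands under informative implementation periods

### 2.1 Notation and assumptions

Number the $J$ periods $j=0,\dots,K$, where $K=J-1\ge2$. Sums over $j$ run over the rollout periods $1,\dots,K-1$ unless stated otherwise. The $I$ clusters are independent and identically distributed, and we usually omit the cluster index.

A cluster adopts in period $A\in\{1,\dots,K\}$, with known probabilities $\pi_a>0$. The design is *balanced* if $\pi_a=1/K$. The first fully implemented period is $B\in\{A,\dots,K+1\}$, where $K+1$ means that implementation is unfinished when the trial ends. The vector $X$ contains the baseline covariates and the cluster-period sizes $N_j$, which are positive and bounded. We observe $X$, $A$, $B$ and the cluster-period means $Y_0,\dots,Y_K$.

**Assumption 1 (Randomization and outcomes).** The mean $Y_j$ equals $Y_j(0)$ if $j<A$, equals $Y_j(1)$ if $j\ge B$, and equals a sequence-specific potential outcome $Y_j^*(A)$ in between. All potential outcomes lie in $[0,1]$. The adoption time is independent of $X$, the potential outcomes and the potential lags.

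**Assumption 2 (Stable lags).** Each cluster has a lag $D\in\{0,\dots,L\}$ such that $B=\min(A+D,K+1)$. The bound $L\in\{1,\dots,K\}$ is known.

Taking $L=K$ leaves the lag unrestricted. The dependence between $D$ and the outcomes is arbitrary. Assumption 2 is used until Section 5.2, and lower bounds proved under it hold in any larger model.

Write $H_j=(X,Y_0(0),\dots,Y_j(0))$ for the control history. The basic fact about the design is that

$$\text{sequence } a \text{ reveals the joint law of } H_{a-1} \text{ and } \min(D,K-a+1). \tag{1}$$

In particular, sequence 1 identifies the law of $(X,D)$, and sequence $K$ identifies the law of $H_{K-1}$. Two laws are *equivalent* if they give the same observed-data law in every sequence. Equivalence does not depend on whether assignments are independent, as here, or have fixed counts, as in Fang et al.

### 2.2 Choices of weight and specific estimands

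For bounded weights $\omega_j(X,A,D)\ge0$, let $w_j(X,D)=\sum_a\pi_a\omega_j(X,a,D)$. Define

$$\tau_w=\frac{\Theta_1-\Theta_0}{W},\qquad \Theta_z=\sum_jE[\omega_jY_j(z)]=\sum_jE[w_jY_j(z)],\qquad W=\sum_jE[\omega_j]>0. \tag{2}$$

The weights may depend on the identified law of $(X,D)$. Let $G_j=1\{j<A\text{ or }j\ge B\}$ indicate a retained cluster-period, and put

$$p_j(d)=P(A\le j-d),\qquad g_j(d)=p_j(d)+P(A>j).$$

**Table 1.** Estimands, with $0/0=0$. The first four are those of Fang et al. for trials with implementation periods.

| Estimand | $\omega_j$ | $w_j$ |
|---|---|---|
| Horizontal individual-average (h-iATE) | $G_jN_j$ | $N_jg_j(D)$ |
| Horizontal cluster-average (h-cATE) | $G_jN_j/\sum_{l=1}^{K-1}G_lN_l$ | average of $\omega_j$ over $A$ |
| Vertical individual-average (v-iATE) | $G_jN_j/E[G_jN_j]$ | $N_jg_j(D)/E[G_jN_j]$ |
| Vertical cluster-average (v-cATE) | $G_j$ | $g_j(D)$ |
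| Average effect in implemented cluster-periods (ATI) | $1\{B\le j\}$ | $p_j(D)$ |

The v-cATE here follows the general definition in their text. Their summary table normalizes it within each period instead, and Theorems 1–3 cover both versions. We add the ATI, which is the effect of the intervention where it was actually delivered.

## 3 Limits of model-robust standardization

### 3.1 A counterexample for every working model

In period $j$, MRS compares clusters with $B\le j$ to clusters with $A>j$. The first group over-represents fast implementers.

**Proposition 1.** Take a balanced design with $1\le L\le K-1$, constant covariates and sizes, and baseline outcomes equal to zero. Let $D$ be $0$ or $L$ with equal probability, and let every potential outcome after baseline equal $1\{D=0\}$. Every $\tau_w$ is then zero. However, for every fixed or fitted working model, the MRS estimators of the h-iATE, v-iATE and v-cATE have probability limits of at least

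$$\frac{L}{2(K-1)}\left(1+\sum_{j=L+1}^{K-1}\frac1{2j-L}\right)\ \ge\ \frac{L}{4K}\log\frac KL. \tag{3}$$

The MRS estimator of the h-cATE also has a strictly positive limit.

With six periods and lags of zero or one period, the spurious v-cATE is $22/105\approx0.21$.

### 3.2 Characterizing the identified estimands

**Theorem 1.** Under Assumptions 1 and 2, fix a law of $(X,D)$ with $P(D=d\mid X)>0$ almost surely for $d=0,\dots,L$. Then $\tau_w$ is identified at every law with this marginal if and only if, almost surely and for each rollout period $j$:

1. $w_j(X,d)=0$ for $j\le d\le L$; and
2. $w_j(X,d)$ takes the same value for all $K-j\le d\le L$.

For unrestricted lags, $L=K$, these conditions say that the weights vanish outside the triangle

$$d<j<K-d. \tag{4}$$

All four estimands of Fang et al. violate condition 1 at $j=d=1$. No estimator of any of them is therefore consistent throughout the model.

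Condition 1 is a positivity condition at the start of the trial. Condition 2 is a separate obstacle at the end. If $L\ge2$ and $K\ge3$, then $p_{K-1}(1)-p_{K-1}(2)=\pi_{K-2}>0$. Hence the ATI is not identified, and deleting early periods does not repair the h-iATE, v-iATE or v-cATE.

### 3.3 Constructing a corrected estimator

On the triangle, the MRS guarantee can be restored by using the lags that control clusters reveal later. Define

$$R=1\{B\le K\},\qquad Z_j^1=1\{B\le j\},\qquad Z_j^0=1\{j<A,\ B\le K\}.$$

Given $D=d$, these have means $r(d)=P(A\le K-d)$, $e_j^1(d)=p_j(d)$ and $e_j^0(d)=P(j<A\le K-d)$. All three are positive on (4). Let $m_{zj}(X,D)$ be working regression functions, and write $w_{ij}$ and $m_{zij}$ for values at $(X_i,D_i)$. In the augmented weighting form of Robins et al. (1994), set

$$\widehat\mu_w(z)=\frac{\displaystyle\sum_i\sum_jw_{ij}\left[\frac{R_i}{r(D_i)}m_{zij}+\frac{Z^z_{ij}}{e_j^z(D_i)}(Y_{ij}-m_{zij})\right]}{\displaystyle\sum_i\sum_jw_{ij}R_i/r(D_i)}, \tag{5}$$

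omitting terms with $w_{ij}=0$. Only clusters with an observed lag contribute.

**Proposition 2.** Under Assumptions 1 and 2, let $w$ be known and supported on (4). For any fixed bounded working functions, $\widehat\mu_w(1)-\widehat\mu_w(0)$ is consistent and asymptotically normal for $\tau_w$.

## 4 Sharp bounds for the remaining estimands

### 4.1 General weights and designs

For $d=0,\dots,L-1$, let $\mathcal G_d=\sigma(H_{K-1-d})$. By (1), this is the longest control history seen together with the event $\{D=d\}$. These $\sigma$-fields decrease in $d$. For bounded functions $f=(f_0,\dots,f_L)$ of $H_{K-1}$, define

$$\mathcal U(f)=\inf_b\left\{E[b_D]+E\max_{0\le d\le L}(f_d-b_d)\right\},$$

where $b_d$ is bounded and $\mathcal G_d$-measurable for $d<L$, and $b_L=0$. Both expectations are identified.

**Theorem 2.** Under Assumptions 1 and 2, let $f_d=\sum_jw_j(X,d)Y_j(0)$ and $\Theta_1^-=\sum_jE[w_jY_j(1)1\{D<j\}]$. The set of values of $(\Theta_1,\Theta_0)$ over all equivalent laws is exactly

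$$\Big[\Theta_1^-,\ \Theta_1^-+\sum_jE[w_j1\{D\ge j\}]\Big]\times\big[-\mathcal U(-f),\ \mathcal U(f)\big].$$

Because $W$ is identified and this set is a rectangle, it also gives sharp bounds for risk ratios and odds ratios.

### 4.2 Backward trimming in balanced designs

Suppose the design is balanced and $L\le(K+1)/2$, so that no lag exceeds half of the trial. Suppose also that $w_j=v_j(X)g_j(D)$ or $w_j=v_j(X)p_j(D)$. This covers every row of Table 1 except the h-cATE.

For $j\le K-L$, sequence $j+1$ reveals $D$, so $E[w_jY_j(0)]$ is identified. For $j>K-L$ we have $j\ge L$, so $w_j(X,D)=w_j(X,0)-v_j(X)D/K$. Therefore

$$\Theta_0=\Theta_0^\circ-\frac{E[DS]}K,\qquad S=\sum_{j=K-L+1}^{K-1}v_j(X)Y_j(0), \tag{6}$$

where $\Theta_0^\circ=\sum_{j\le K-L}E[w_jY_j(0)]+\sum_{j>K-L}E[w_j(X,0)Y_j(0)]$ is identified.

To maximize $E[DS]$, assign the lags $d=0,\dots,L-1$ in turn. At step $d$, consider the unassigned clusters sharing the history $H_{K-1-d}$. Give lag $d$ to those with the smallest $S$, until their conditional probability reaches $P(D=d\mid\mathcal G_d)$, and call the cutoff $c_d^*$. Then drop one period from the history and repeat. The clusters left at the end receive lag $L$.

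**Theorem 3.** Under Assumptions 1 and 2 and the conditions of this subsection, any bounded $\mathcal G_d$-measurable thresholds $c_d$ satisfy

$$E[DS]\le\sum_{s=0}^{L-1}E\big[\max(S,c_0,\dots,c_s)-1\{D\le s\}\max(c_D,\dots,c_s)\big]. \tag{7}$$

The right side is identified. At $c=c^*$ it equals the largest value of $E[DS]$ over equivalent laws. The smallest value follows by applying the result to $-S$.

**Remark 1 (Model-robust bounds).** For known $v_j$ and fixed thresholds, the right side of (7) is the mean of the bounded observable statistic

$$K1\{A=K\}\sum_{s=0}^{L-1}\max(S,c_0,\dots,c_s)-K1\{B=K\}\sum_{s=D}^{L-1}\max(c_D,\dots,c_s).$$

Any working thresholds thus give a valid bound that is estimable at the root-$I$ rate, and the correct thresholds give the sharp bound. The use of dual functions for such robustness follows Ji et al. (2023).

**Remark 2 (Separate bounds for each period are not sharp).** Let $K=5$ and $L=3$, and let $D$ be 2 or 3 with equal probability. Let $Y_3(0)$ be an independent fair coin, let $Y_4(0)=1-Y_3(0)$, and set all other outcomes to zero. Each of $E[DY_3(0)]$ and $E[DY_4(0)]$ has identified set $[1,3/2]$. Yet $S=1$ for the ATI, so the ATI is point identified at this law.

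## 5 Minimax estimation error

Throughout this section, the design is balanced, $K\ge4$ and $L\le(K+1)/2$. Let

$$\mathcal R_I(\tau)=\inf_{\widehat\tau}\sup_PE_P|\widehat\tau-\tau(P)|,$$

where the infimum is over all estimators and the supremum is over the stated model.

### 5.1 Exact errors under stable lags

**Theorem 4.** Let $u(d)=d(2K-d-1)/(2K)$ and $h(d)=\binom{K-d}2$. Under Assumptions 1 and 2,

$$\lim_{I\to\infty}\mathcal R_I(\text{v-cATE})=\frac{u(L)}{2\{K-1-u(L)\}}, \tag{8}$$

$$\lim_{I\to\infty}\mathcal R_I(\text{ATI})=\frac12\max_{0\le d\le L}\frac{d(L-d)}{h(d)+h(L)}, \tag{9}$$

where $d$ is an integer. Each right side is a lower bound for every $I$.

As $L/K\to0$, (8) is asymptotic to $L/(2K)$. By (3), the worst-case error of MRS exceeds the optimum by a factor of at least $\{\tfrac12+o(1)\}\log(K/L)$, whatever the working model.

The least favorable case in (8) has no implemented clusters in the first $L$ rollout periods. The ATI avoids that positivity failure, and its error is of second order, $\{1+o(1)\}\lfloor L^2/4\rfloor/(2K^2)$. An estimator attaining (9) centers the control outcomes at $1/2$. It then replaces each lag known only to be at least $s$ by an explicit number $\ell_s$, given in Appendix D.

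**Remark 3 (Recording completion dates after the trial).** Suppose completion dates, but no further outcomes, are recorded for $M\le L-1$ additional periods. Then (9) becomes

$$\frac12\max_{M\le d\le L}\frac{(d-M)(L-d)}{h(d)+h(L)}.$$

Exactly $L-1$ additional periods are needed to identify the ATI throughout the model.

### 5.2 Lags that depend on adoption time

Implementation may become easier as a program matures. We therefore replace Assumption 2 by the following.

**Assumption 2′ (Drifting lags).** Each cluster has potential lags $D(1),\dots,D(K)\in\{0,\dots,L\}$, with $B=\min\{A+D(A),K+1\}$ and $\sum_{a=1}^{K-1}E|D(a+1)-D(a)|\le V$.

The ATI is still defined by (2), with $\omega_j=1\{B\le j\}$. For each cluster, let $U=\sum_j1\{B\le j\}$ and

$$T=\sum_j1\{B\le j\}Y_j-\sum_{j=1}^{A-1}\frac{j}{K-j}Y_j+\min(B-A,\,A-1)\,Y_{A-1}.$$

The final term corrects for selection using only the observed lag and the last control outcome. With bars denoting sample means, set $\widetilde\tau=\overline T/\max(\overline U,K/32)$.

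**Theorem 5.** Under Assumptions 1 and 2′, with $L\ge2$,

$$\mathcal R_I(\text{ATI})\asymp\frac1{\sqrt I}+\frac{L\{L+\min(V,K)\}}{K^2},$$

with universal constants, for all $I\ge1$ and $V\ge0$. The estimator $\widetilde\tau$ attains this rate without knowledge of $L$ or $V$.

If adopting later never lengthens a cluster's lag, one can take $V=L$, and the error remains of second order. With unrestricted drift, the second term has order $L/K$.

## 6 Numerical illustration

Table 2 evaluates the formulas for the two trial lengths in the continuous-outcome simulations of Fang et al. The entries are rounded exact values. If fast and slow clusters in Proposition 1 differ in outcome by $\delta$ instead of 1, the MRS column is multiplied by $\delta$.

**Table 2.** Large-sample errors on the risk difference scale in balanced designs with stable lags.

| $J$ | $L$ | MRS bias for the v-cATE in Proposition 1 | Minimax error, v-cATE | Minimax error, ATI |
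|---|---|---|---|---|
| 6 | 1 | 0.210 | 0.125 | 0 |
| 6 | 2 | 0.359 | 0.269 | 0.056 |
| 11 | 1 | 0.116 | 0.056 | 0 |
| 11 | 2 | 0.208 | 0.116 | 0.008 |
| 11 | 4 | 0.350 | 0.250 | 0.047 |

## 7 Discussion

Excluding implementation periods of cluster-specific length selects cluster-periods after randomization, and no working model removes the resulting bias in general. When lags are stable, investigators can target an estimand supported on (4), report sharp bounds, or keep recording completion dates and target the ATI. The last option needs no additional outcome data.

Our exact constants concern balanced designs, lags of at most half the trial, and equal weights for the included cluster-periods. For the h-cATE and for other designs, the sharp bounds are available only in the variational form of Theorem 2. Under drift we have the minimax rate but not its constant. We have not studied the efficiency of (5), inference with estimated thresholds, or coverage with few clusters.

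## Appendix A. Proof of Proposition 1

An MRS working model is a function of baseline information and sizes, both of which are constant here. The augmentation term therefore vanishes, and MRS equals the unadjusted estimator.

For the h-iATE, v-iATE and v-cATE, the contrast in period $j$ converges to

$$\Delta_j=\frac{j}{j+(j-L)_+}-\frac12=\begin{cases}1/2,&j\le L,\\ L/\{2(2j-L)\},&j>L.\end{cases}$$

The limiting period weights are either equal or proportional to $E[G_j]=1-\min(j,L)/(2K)$. Both the weights and $\Delta_j$ are nonincreasing in $j$. By Chebyshev's sum inequality, the weighted average is at least the simple average, which is the left side of (3). The inequality in (3) follows from

$$\sum_{j=L+1}^{K-1}\frac1{2j-L}\ge\frac12\log\frac{2K-L}{L+2}\ge\frac12\log\frac K{3L}$$

and $\log3<2$.

For the h-cATE, the total weights of fast and slow implemented clusters in a period $j>L$ are proportional to $j/(K-1)$ and $(j-L)/(K-1-L)$. The first is at least the second, so the treated mean has limit at least $1/2$. For $j\le L$ its limit is 1. Slow clusters have no more retained periods than fast clusters, so each control mean has limit at most $1/2$. Period 1 has positive weight, and hence the overall limit is positive. ∎

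## Appendix B. Proofs of the identification results

**Proof of Theorem 1.** Under condition 1, $E[w_jY_j(1)]=E[w_jY_j(1)1\{D<j\}]$, which sequence 1 identifies. Under condition 2, $w_j$ is a function of $X$ and $\min(D,K-j)$. Sequence $j+1$ then identifies $E[w_jY_j(0)]$ by (1). This proves sufficiency.

For necessity, set all unspecified outcomes to zero. If condition 1 fails at $(j,d)$, compare $Y_j(1)=0$ with $Y_j(1)=1\{D=d\}$. Since $d\ge j$, the altered outcome is never observed. The two laws are equivalent and give different values of $\tau_w$.

If condition 2 fails, there are $d,d'\ge K-j$ and a set $C$ of values of $X$, of positive probability, on which $w_j(X,d)>w_j(X,d')$. Write $\nu_d=P(D=d\mid X)$. Under the first law, let $Y_j(0)$ be Bernoulli$(\nu_{d'})$ on $\{X\in C,D=d\}$. Under the second, let it be Bernoulli$(\nu_d)$ on $\{X\in C,D=d'\}$.

Only sequences $a>j$ see this outcome, and in those sequences both lags give $B=K+1$. Under each law, $P(Y_j(0)=1\mid X)=1\{X\in C\}\nu_d\nu_{d'}$. The laws are therefore equivalent. Their values of $\Theta_0$ differ by

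$$E\big[1\{X\in C\}\nu_d\nu_{d'}\{w_j(X,d)-w_j(X,d')\}\big]>0.$$

Finally, when $L=K$, condition 1 gives $w_j(X,K)=0$. The common value in condition 2 is then zero, which gives (4). ∎

**Proof of Proposition 2.** Condition on everything except $A$. On (4), the bracket in (5) has mean $m_{zj}+\{Y_j(z)-m_{zj}\}=Y_j(z)$, and $R/r(D)$ has mean 1. After division by $I$, the numerator and denominator are averages of bounded independent terms with means $\Theta_z$ and $W$. The central limit theorem and the delta method give the result. ∎

## Appendix C. Proofs of the sharp bounds

Let $\mathcal C$ be the set of vectors $\rho=(\rho_0,\dots,\rho_L)$ of nonnegative measurable functions of $H_{K-1}$ that sum to 1. Call $\rho\in\mathcal C$ *feasible* if

$$E[\rho_d\mid\mathcal G_d]=P(D=d\mid\mathcal G_d),\qquad d=0,\dots,L-1. \tag{10}$$

**Lemma 1.** A vector $\rho$ is feasible if and only if some law $P'$ equivalent to $P$ has $P'(D=d\mid H_{K-1})=\rho_d$ for all $d$.

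*Proof.* For an equivalent law, (10) follows from (1) with $a=K$ and $a=K-d$.

Conversely, let $\rho$ be feasible and put $\mathcal G_L=\mathcal G_{L-1}$. The $\sigma$-fields decrease, so subtraction shows that (10) also holds for $d=L$. Construct $P'$ as follows. Draw $H_{K-1}$ from its law under $P$, and draw $D$ from $\rho$. Given $D=d$, draw the whole vector of outcomes $Y_j(1)$ from its conditional law under $P$ given $D=d$ and $\mathcal G_d$. Set the never-observed $Y_K(0)$ to zero.

Fix a sequence $a$. On $\{D=d\}$ with $d\le K-a$, the history $H_{a-1}$ is $\mathcal G_d$-measurable. Its joint law with the treated outcomes, restricted to this event, is therefore the same under $P$ and $P'$. On $\{D>K-a\}$, no treated outcome is seen. The restricted laws of $H_{a-1}$ agree there by subtraction from their common marginal law.

Thus the two laws agree in sequence $a$ on everything observed outside the implementation periods. Draw the outcomes $Y_j^*(a)$ from their conditional law under $P$ given these variables, separately for each $a$. The resulting law is equivalent to $P$. ∎

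**Proof of Theorem 2.** By Lemma 1, the possible values of $\Theta_0$ are the numbers $E\sum_d\rho_df_d$ with $\rho$ feasible. Both $\mathcal C$ and its feasible subset are closed, bounded and convex in a product of $L^2$ spaces, so they are weakly compact. The possible values therefore form a closed interval.

Define

$$\mathcal L(\rho,b)=E\sum_d\rho_d(f_d-b_d)+E[b_D].$$

We use the following case of the theorem of Sion (1958). If a function on a product of two convex sets is continuous and affine in each argument, and the first set is compact, then $\max\inf=\inf\max$. It applies with the weak topology for $\rho$ and the supremum norm for $b$.

The infimum of $\mathcal L$ over $b$ is $E\sum_d\rho_df_d$ if $\rho$ is feasible, and is $-\infty$ otherwise. Its maximum over $\mathcal C$ is $E[b_D]+E\max_d(f_d-b_d)$. The upper endpoint is therefore $\mathcal U(f)$. Replacing $f$ by $-f$ gives the lower endpoint.

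Sequence 1 identifies $\Theta_1^-$. On $\{D\ge j\}$, the outcome $Y_j(1)$ is never observed. It can be replaced there by a Bernoulli variable with any mean, without changing $\Theta_0$ or the observed law. This gives the whole rectangle, and the range $[0,1]$ excludes any other value of $\Theta_1$. ∎

**Proof of Theorem 3.** Let $\Gamma_s$ be the expression inside the expectation in (7). If $s<D$, then $\Gamma_s\ge S$. If $s\ge D$, then $\Gamma_s\ge0$. Hence $\sum_s\Gamma_s\ge DS$, which proves (7).

The first maximum in $\Gamma_s$ is a function of $H_{K-1}$. On $\{D=d\}$, the second maximum is $\mathcal G_d$-measurable. By (1), $E\Gamma_s$ is the same under all equivalent laws. This also verifies Remark 1, because $B=K$ means $A=K-D$.

To attain the bound, choose constants with $\underline s\le S\le\overline s$ and set $t_0=1$. Suppose that $t_d\ge0$ satisfies $E[t_d\mid\mathcal G_d]=P(D\ge d\mid\mathcal G_d)$. Using regular conditional laws, define

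$$c_d^*=\min\big\{c\in[\underline s,\overline s]:E[t_d1\{S\le c\}\mid\mathcal G_d]\ge P(D=d\mid\mathcal G_d)\big\}.$$

There is a $\mathcal G_d$-measurable $\alpha_d\in[0,1]$ for which

$$\rho_d=t_d\big(1\{S<c_d^*\}+\alpha_d1\{S=c_d^*\}\big)$$

satisfies (10). Set $t_{d+1}=t_d-\rho_d$. Then $E[t_{d+1}\mid\mathcal G_d]=P(D\ge d+1\mid\mathcal G_d)$, and the induction continues because $\mathcal G_{d+1}\subseteq\mathcal G_d$. With $\rho_L=t_L$, the vector $\rho$ is feasible.

Under the equivalent law from Lemma 1, $D=d$ implies $S\ge c_s^*$ for all $s<d$. If $d<L$, it also implies $S\le c_d^*$. Therefore $\Gamma_s=S$ for $s<D$ and $\Gamma_s=0$ for $s\ge D$, so (7) is an equality under that law. ∎

## Appendix D. Proof of the exact minimax errors

Let $\kappa=\max_{0\le d\le L}d(L-d)/\{h(d)+h(L)\}$. For numbers $\ell_1,\dots,\ell_{L-1}$, write

$$F(d)=\sum_{s=1}^{\min(d,L-1)}|d-\ell_s|.$$

**Lemma 2.** If $2\le L\le K-2$, the $\ell_s$ can be chosen so that $F(d)\le\kappa h(d)$ for $d=0,\dots,L$.

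*Proof.* Put $\sigma(d)=\kappa\{h(d)+h(L)\}-d(L-d)$. Then $\sigma\ge0$, and $\sigma(d_*)=0$ for some $1\le d_*\le L-1$. For $0\le x\le L-1$, let

$$\gamma_x=\frac{\sigma(x+1)-\sigma(x)}2=x-\frac{L-1}2-\frac{\kappa(K-1-x)}2\ \le\ x-\frac{L-1}2. \tag{11}$$

This sequence increases. It is nonpositive for $x<d_*$ and nonnegative for $x\ge d_*$. By (11), $\gamma_x\le(L-1)/2\le d_*$ for every $x$. For $s\ge1$, define

$$\eta_{s,x}=\min\{1,(\gamma_x-s+1)_+\},\qquad \ell_s=s+\sum_{x=s}^{L-1}(1-\eta_{s,x}).$$

Regard $\eta$ as a measure on pairs $(s,x)$. It is supported on $s\le d_*\le x$, and $\sum_{s>d}\eta_{s,x}=(\gamma_x-d)_+$. Its total mass is $\sum_{x\ge d_*}\gamma_x=\sigma(L)/2=\kappa h(L)$.

For $s\le d$, the triangle inequality gives

$$|d-\ell_s|\le\sum_{x=s}^{d-1}\eta_{s,x}+\sum_{x=d}^{L-1}(1-\eta_{s,x}).$$

Sum over $s$. The sets $\{x<d\}$, $\{s\le d\le x\}$ and $\{s>d\}$ partition the support of $\eta$, so

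$$F(d)\le d(L-d)-\kappa h(L)+2\eta\{x<d\}+\eta\{s>d\}.$$

It remains to show that $2\eta\{x<d\}+\eta\{s>d\}\le\sigma(d)$.

If $d\ge d_*$, then $\eta\{s>d\}=0$ and $2\eta\{x<d\}=\sigma(d)$. If $d<d_*$, then $\eta\{x<d\}=0$. Using (11) twice, and substituting $y=d+L-1-x$, gives

$$\eta\{s>d\}\le\sum_{x=d}^{L-1}\Big(x-d-\frac{L-1}2\Big)_+=\sum_{y=d}^{L-1}\Big(\frac{L-1}2-y\Big)_+\le\sum_{y=d}^{L-1}(-\gamma_y)_+=\frac{\sigma(d)}2.\qquad∎$$

**Upper bounds in Theorem 4.** The conditions of Section 5 imply $L\le K-2$. For both estimands, (6) holds with $S=\sum_{s=1}^{L-1}Y_{K-s}(0)$. Let $D_s=D$ if $D<s$, and let $D_s=\ell_s$ otherwise. By (1),

$$\sum_{s=1}^{L-1}\Big(E\big[D_s\{Y_{K-s}(0)-\tfrac12\}\big]+\tfrac12E[D]\Big) \tag{12}$$

is identified. It differs from $E[DS]$ by at most $\tfrac12E[F(D)]$.

For the ATI, $\Theta_1$ is identified and $W=E[h(D)]/K$. By Lemma 2, substituting (12) for $E[DS]$ changes the estimand by at most $\kappa/2$. When $L=1$, we have $S=0$ and there is no change.

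For the v-cATE, $g_j(d)=1-\min(j,d)/K$ and $u(d)=\sum_{j=1}^d(1-j/K)$. Hence

$$W=K-1-E[u(D)]\ge K-1-u(L).$$

Take $\ell_s=L$, and replace $Y_j(1)$ by $1/2$ on $\{D\ge j\}$. The numerator changes by at most $\tfrac12E[\phi(D)]$, where $\phi(d)=u(d)+d(L-d)/K$. For $1\le d\le L$,

$$\phi(d)-\phi(d-1)=\frac{K+1+L-3d}K\ge\frac{K+1-2L}K\ge0.$$

Thus $\phi\le\phi(L)=u(L)$, and the estimand changes by at most the right side of (8).

In both cases the modified estimand is a ratio of means of bounded observable statistics, because a mean in sequence $a$ is obtained by multiplying by $K1\{A=a\}$. The denominator has a known positive lower bound. Take the ratio of sample means, truncating the denominator below at that bound. For fixed $K$, its mean absolute error for the modified estimand is $O(I^{-1/2})$ uniformly over the model.

**Lower bounds in Theorem 4.** If two equivalent laws have estimands differing by $\Delta$, every estimator has mean absolute error at least $\Delta/2$ under one of them. In the following pairs, $X$ is constant and all unspecified outcomes are zero.

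For (8), let $D=L$. Set $Y_j(1)$ for $1\le j\le L$ to 0 under one law and to 1 under the other. These outcomes are never observed, and $\Delta=u(L)/\{K-1-u(L)\}$.

For (9) with $L\ge2$, let $D$ be $d_*$ or $L$ with equal probability. For $K-d_*\le j\le K-1$, set $Y_j(0)=1\{D=L\}$ under one law and $Y_j(0)=1\{D=d_*\}$ under the other. Sequences $a\le K-d_*$ see none of these outcomes. Later sequences always have $B=K+1$, and under either law these outcomes are copies of one fair coin. The laws are therefore equivalent.

Their values of $E[DS]$ differ by $d_*(L-d_*)/2$, and $KW=\{h(d_*)+h(L)\}/2$. By (6), $\Delta=\kappa$. ∎

**Proof of Remark 3.** Sequence $K-s+1$ now reveals $\min(D,s+M)$. Write $D=\min(D,M)+D'$, where $D'=(D-M)_+$. The only part of $E[DS]$ not directly identified is $\sum_{s=1}^{L-M-1}E[D'Y_{K-s}(0)]$, which is empty if $M=L-1$.

Otherwise, apply (12) to $D'$ and Lemma 2 to the pair $(K-M,L-M)$. The function $h$ for that pair, evaluated at $d-M$, is the original $h(d)$, and lags $d\le M$ contribute no error. This gives the upper bound. For the lower bound, use the preceding pair of laws with the new maximizer $d_*$, altering only the periods $K-d_*+M,\dots,K-1$. ∎

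## Appendix E. Proof of Theorem 5

**Upper bound.** Since $K-L\ge\max\{2,(K-1)/2\}$, we have $W\ge h(L)/K\ge K/32$. Averaging over the adoption time $a=j-l$ gives

$$K\Theta_0=\sum_jjE[Y_j(0)]-\sum_j\ \sum_{0\le l<\min(j,L)}E\big[1\{D(j-l)>l\}Y_j(0)\big].$$

When $A=j+1$, the multiplier in the last term of $T$ is $\min\{D(j+1),K-j,j\}$. Hence

$$KE[T]=K\Theta_1-\sum_jjE[Y_j(0)]+\sum_j\ \sum_{0\le l<\min(j,L,K-j)}E\big[1\{D(j+1)>l\}Y_j(0)\big].$$

At most $L(L-1)/2$ pairs $(j,l)$ occur in the first double sum but not in the second. For the common pairs, fix $l$ and telescope between $j-l$ and $j+1$:

$$\sum_j\big|1\{D(j+1)>l\}-1\{D(j-l)>l\}\big|\le(l+1)\sum_{a=1}^{K-1}\big|1\{D(a+1)>l\}-1\{D(a)>l\}\big|.$$

Summing over $l<L$ and taking expectations gives at most $LV$. The same total is also at most $LK$. Therefore

$$|E[T]-(\Theta_1-\Theta_0)|\le\frac{L^2/2+L\min(V,K)}K.$$

Next, $0\le U\le K$ and $|T|\le K(2+Q)$, where $Q=\sum_{j=1}^{A-1}1/(K-j)$. Moreover,

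$$E[Q^2]=\frac1K\sum_{j,l=1}^{K-1}\frac1{K-\min(j,l)}\le2.$$

Thus $T$ and $U$ have standard deviations at most $4K$. Since $E[U]=W\ge K/32$ and $|\tau|\le1$,

$$|\widetilde\tau-\tau|\le\frac{32}K\big(|\overline T-\tau W|+|\overline U-W|\big).$$

Taking expectations proves the upper bound.

**Lower bound.** We bound the risk below by a universal multiple of each of $I^{-1/2}$, $L^2/K^2$ and $L\min(V,K)/K^2$.

First, set all lags and control outcomes to zero, and let all treated outcomes in a cluster equal one Bernoulli variable. The problem becomes estimation of a Bernoulli mean from $I$ observations, whose minimax absolute error has order $I^{-1/2}$.

Second, stable lags satisfy Assumption 2′. Theorem 4 gives the lower bound $\lfloor L^2/4\rfloor/(2K^2)\ge L^2/(9K^2)$ for $L\ge2$. This also covers the third term when $\min(V,K)<2L$.

Otherwise, put $n=\lfloor\min(V,K)/L\rfloor-1$, so that $n\ge\min(V,K)/(3L)$. Give each cluster independent fair coins $\xi_1,\dots,\xi_n$. Set

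$$D(a)=L\xi_k\quad\text{for }(k-1)L<a\le kL,\ k=1,\dots,n,$$

and $D(a)=0$ for $a>nL$. The expected total variation is $nL/2\le V$. For $kL\le j<(k+1)L$, set $Y_j(0)=\xi_k$ under one law and $Y_j(0)=1-\xi_k$ under the other. These are rollout periods because $(n+1)L\le K$. All other outcomes are zero.

A sequence in block $k$ sees a lag determined by $\xi_k$ and control outcomes determined by $\xi_1,\dots,\xi_{k-1}$. A sequence after $nL$ has a constant lag. By independence and symmetry of the coins, the two laws are equivalent.

In $\Theta_0=K^{-1}\sum_{a,j}E[1\{a+D(a)\le j\}Y_j(0)]$, the laws differ only for pairs with $a$ in block $k$ and $kL\le j<a+L$. Each block has $L(L+1)/2$ such pairs, and each pair contributes a difference of $1/(2K)$ with the same sign. Since $W\le K/2$, the two values of the ATI differ by at least

$$\frac{nL^2}{2K^2}\ge\frac{L\min(V,K)}{6K^2}.$$

Half of this difference is a lower bound on the risk. ∎
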